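# The Asymptotic Price of Pairwise Coupling in Multinomial Logistic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise coupling estimates the probabilities of $k$ classes from separately trained two-class models. We determine how much data this wastes in the worst case, when a multinomial logistic model is correct and the sample size tends to infinity. The *price* of a method is its leading-order excess log loss divided by that of multi-class maximum likelihood. With binary logistic regressions, the first method of Wu, Lin, and Weng (2004) has worst-case price exactly $k/2$. Their second method, the one used in LIBSVM, has worst-case price $\Theta(k^{3/2})$. No smooth coupling rule that is exact on consistent inputs improves on $k/2$, even with other regular binary learners of bounded inefficiency. If the fitted models may be combined as a whole, and not one test point at a time, the best worst-case price under the corresponding regularity assumptions lies between $k/8+1/2$ and $k/8+1$.

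**Keywords:** pairwise coupling, probability estimates, asymptotic efficiency, lower bounds

## 1. Introduction

A classification problem with $k$ classes is often split into $K=k(k-1)/2$ problems with two classes each. For an input $x$, the model trained on classes $i$ and $j$ returns an estimate $r_{ij}$ of $\mu_{ij}=p_i/(p_i+p_j)$, where $p_i=P(y=i\mid x)$. A coupling rule turns these numbers into an estimate of $\mathbf p=(p_1,\dots,p_k)$.

Wu, Lin, and Weng (2004) introduced two such rules, which we denote by $\delta_1$ and $\delta_2$, and found them more stable than earlier ones. They also reported that, for larger $k$, a random forest trained on all classes beats coupled binary forests. One may therefore ask how much is lost by training in pairs, and how much of the loss a better rule could recover.

We answer these questions in the multinomial logistic model. Every two-class problem is then correctly specified, so the loss is entirely due to estimation. We measure it by the price, the factor by which the sample must grow, to first order, to match the log loss of multi-class maximum likelihood. For $k\ge3$ we prove the following.

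- With binary logistic regressions, $\delta_1$ has price at most $k/2$. On a single problem with balanced classes, all regular coupling rules have price at least $k/2-\epsilon$.
- With the same learners, the worst-case price of $\delta_2$ exceeds $k/2$ and grows as $k^{3/2}$.
- Combining the fitted coefficient vectors lowers the price to at most $k/8+1$. No regular combination has worst-case price below $(k+2)^2/(8k)$.

Thus $\delta_1$ cannot be improved in the worst case by another regular coupling rule. With access to the whole fitted models it can be improved by a factor tending to four, and no more. The lower bounds in the first and third items allow any regular binary learners that are within a constant factor of efficient on their own problems. Section 3 defines these terms.

Section 2 reviews earlier work. Sections 4 and 5 treat $\delta_1$ and $\delta_2$, Section 6 treats general combinations, and Section 7 compares the results. The longer proofs are in the appendices.

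## 2. Survey of Existing Results

### 2.1 Methods by Wu, Lin, and Weng

Assume $r_{ij}>0$ and $r_{ij}+r_{ji}=1$. The rule $\delta_1$ returns the probability vector $\mathbf q$ with

$$\sum_{j:j\ne i}(r_{ji}q_i-r_{ij}q_j)=0,\qquad i=1,\dots,k. \tag{1}$$

The rule $\delta_2$ returns the probability vector that minimizes

$$\sum_{i<j}(r_{ji}q_i-r_{ij}q_j)^2. \tag{2}$$

Wu et al. (2004, Section 3.1 and Theorem 3) show that each output solves a nonsingular linear system with entries polynomial in $r$. Both rules are therefore smooth, and both return $\mathbf p$ when $r=\mu$. Šuch et al. (2019) call the latter property regularity. The rules of Price et al. (1995) and Hastie and Tibshirani (1998) share it, while voting does not.

### 2.2 Bounds by Daniely, Sabato, and Shalev-Shwartz

Daniely et al. (2012) show that all-pairs voting with halfspaces in $\mathbb R^d$ has Natarajan dimension $\tilde\Theta(dk^2)$, against $\tilde\Theta(dk)$ for multi-class linear classifiers. This is the closest earlier indication we know of a loss of order $k$. Their lower bound concerns competing with the best member of the larger class on arbitrary distributions. It does not apply when the smaller model is correct. In that case the $K$ fits are redundant, and a rule might use the redundancy to average out their errors.

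### 2.3 Combining Separate Fits

Begg and Gray (1984) estimate a multinomial logistic model from binary fits against a reference class and report generally high efficiency. Rom and Cohen (1995) study further estimators built from separate fits. Liu and Ihler (2012), working with graphical models, show that weighting local fits by their Hessians is asymptotically equivalent to maximizing the composite likelihood (Lindsay, 1988). For pairs of classes this likelihood is the one-vs-each objective of Titsias (2016).

Algorithm 1 below is this Hessian weighting. Our contribution there is its worst-case price and a nearly matching bound for all competitors. Comparing estimators by the leading term of their log loss follows Liang and Jordan (2008).

## 3. Our Measure of Cost

Throughout, $k\ge3$. A *problem* consists of an input distribution with bounded support spanning $\mathbb R^d$, and vectors $\beta_1,\dots,\beta_k$ with $p_i(x)\propto\exp(\beta_i^Tx)$. The dimension $d$ is arbitrary. The problem is held fixed while the number $n$ of independent training examples tends to infinity.

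We write $(\nabla\theta)_{ij}=\theta_i-\theta_j$ and

$$w_{ij}=\frac{p_ip_j}{p_i+p_j},\qquad s_{ij}=I_{\{y=i\}}\mu_{ji}-I_{\{y=j\}}\mu_{ij},\qquad H_{ij}=E[w_{ij}xx^T].$$

For any function $h(x,y)$,

$$E[s_{ij}h\mid x]=w_{ij}\,\bigl(h(x,i)-h(x,j)\bigr). \tag{3}$$

In particular, $E[s_{ij}^2\mid x]=w_{ij}$. We use $|\cdot|$ for Euclidean and Frobenius norms, and $\|h\|^2=Eh^2$.

### 3.1 Binary Learners

The learner for the pair $i<j$ sees only the examples of these two classes. It returns an estimate $\hat b_{ij}$ of $\beta_i-\beta_j$, and $r_{ij}(x)=1/(1+\exp(-\hat b_{ij}^Tx))$. Different pairs may use different learners.

A learner is *regular* if, on every problem,

$$\hat b_{ij}-(\beta_i-\beta_j)=\frac1n\sum_{m=1}^n\psi_{ij}(x_m,y_m)+o_P(n^{-1/2}),$$

where

$$\psi_{ij}=g_{ij}(x)s_{ij},\qquad E[w_{ij}g_{ij}x^T]=I, \tag{4}$$

and the function $g_{ij}$ depends only on the distribution of $(x,y)$ restricted to $y\in\{i,j\}$. This is the standard form of a regular asymptotically linear estimator when the input distribution is unknown (Tsiatis, 2006, Chapter 4). We set $\psi_{ji}=-\psi_{ij}$.

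A regular learner is *$C$-efficient* if, on every problem in every dimension,

$$\operatorname{tr}\bigl(H_{ij}\,E[\psi_{ij}\psi_{ij}^T]\bigr)\le Cd. \tag{5}$$

Logistic regression has $g_{ij}=H_{ij}^{-1}x$ and satisfies (5) with equality for $C=1$. So (5) says that the learner's two-class excess log loss is, to leading order, at most $C$ times that of logistic regression.

### 3.2 Rules, Decoders, and the Price

A *regular coupling rule* maps $r$ to a probability vector. We require that, for every positive $\mathbf p$, it returns $\mathbf p$ at $r=\mu(\mathbf p)$ and is continuously differentiable near that point.

More generally, a *decoder* builds a predictor $\hat{\mathbf p}(x)$ from all the fitted models. We take vectors of log probabilities modulo additive constants. A decoder is *regular* on a problem if there are uniformly bounded linear maps $\Lambda_x$ such that, uniformly over the support,

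$$\log\hat{\mathbf p}(x)-\log\mathbf p(x)=\Lambda_x(\hat b-\nabla\beta)+o_P(n^{-1/2}),$$

and

$$\Lambda_x\nabla\theta=(\theta_i^Tx)_{i=1}^k\quad\text{for all }\theta. \tag{6}$$

This covers smooth functions of $\hat b$ that reproduce the multinomial model whenever the fits agree with one another. In particular, it covers all regular coupling rules. The maps $\Lambda_x$ may depend on the problem, so estimated weights are allowed. Refitting on the labels is not.

To second order, $2\,\mathrm{KL}(\mathbf p\|\mathbf q)$ equals $\operatorname{Var}_{\mathbf p}(\log\mathbf q-\log\mathbf p)$, where

$$\operatorname{Var}_{\mathbf p}(u)=\sum_{i<j}p_ip_j(u_i-u_j)^2.$$

Let $x'$ be an independent test input. By the central limit theorem, $2n\,E_{x'}\mathrm{KL}(\mathbf p(x')\|\hat{\mathbf p}(x'))$ converges in distribution, and the limit has mean

$$R=E\operatorname{Var}_{\mathbf p(x')}\bigl(\Lambda_{x'}\psi(x,y)\bigr). \tag{7}$$

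For multi-class maximum likelihood, the limit is chi-squared with $(k-1)d$ degrees of freedom. We therefore define the *price* as

$$\Gamma=\frac{R}{(k-1)d}.$$

### 3.3 Another Look at (1) and (2)

A *unit flow* from $i$ to $j$ is an antisymmetric array $f$ with $\sum_bf_{ab}=I_{\{a=i\}}-I_{\{a=j\}}$.

**Lemma 1** *Fix a positive $\mathbf p$ and a regular coupling rule. Perturb the log odds of each $r_{ab}=\mu_{ab}$ in the direction $e_{ab}=-e_{ba}$, and let $u$ be the derivative of the logarithm of the output.*

*(i) For $i\ne j$ there is a unit flow $f$ from $i$ to $j$, not depending on $e$, with $u_i-u_j=\sum_{a<b}f_{ab}e_{ab}$.*

*(ii) For the rule $\delta_m$, $m=1,2$, the vector $u$ minimizes $\sum_{a<b}w_{ab}^m(u_a-u_b-e_{ab})^2$.*

**Proof.** The difference $u_i-u_j$ is linear in $e$. By regularity it equals $\theta_i-\theta_j$ when $e=\nabla\theta$, which gives (i).

For (ii), the residual

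$$r_{ba}q_a-r_{ab}q_b=(q_a+q_b)\bigl(\mu_{ab}(\mathbf q)-r_{ab}\bigr)$$

vanishes at the base point and has derivative $w_{ab}(u_a-u_b-e_{ab})$. Differentiating (1) gives the normal equations for $m=1$. Since the residuals vanish, differentiating the optimality conditions of (2) gives those for $m=2$. □

## 4. The First Method Is Optimal

**Theorem 2** *With binary logistic regressions, on every problem the rule $\delta_1$ satisfies*

$$\Gamma\le\frac k2\,\sup_{x,\ i\ne j}\bigl(p_i(x)+p_j(x)\bigr)\le\frac k2 .$$

**Proof.** Let $\sigma$ be the supremum. By Lemma 1, $\nabla u$ is an orthogonal projection of $e$ in the inner product with weights $w_{ab}$. Hence

$$\operatorname{Var}_{\mathbf p}(u)\le\sigma\sum_{a<b}w_{ab}(u_a-u_b)^2\le\sigma\sum_{a<b}w_{ab}e_{ab}^2 .$$

In (7) we have $e_{ab}=\psi_{ab}^Tx'$, and $E[w_{ab}(x')e_{ab}^2]=d$ for every pair. Thus $R\le\sigma Kd$. □

The projection step is an infinitesimal analogue of an inequality of Takabatake and Akaho (2021) for Gibbs sampling with inconsistent conditional distributions. The main work is in showing that nothing does better.

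**Theorem 3** *For every $C\ge1$ and $\epsilon>0$, there is a problem with equally frequent classes on which*

$$\Gamma\ge k/2-\epsilon$$

*for all $C$-efficient learners and all regular coupling rules.*

Appendix A contains the proof. The example has one region of inputs for each pair of classes, and the other classes are rare there. Many features are shared by all regions, and the $K$ learners estimate their coefficients from nearly disjoint data.

A rule would gain by spreading the flow of Lemma 1 over many pairs. For example, averaging the log odds gives $\sum_{a<b}f_{ab}^2=2/k$, which would remove the whole loss on these features. We prevent this with $k$ additional features that make every indirect comparison very noisy. In the region of $i$ and $j$, the rule must then rely on $r_{ij}$.

## 5. The Second Method Is Not

By Lemma 1, the two methods differ to first order only in that $\delta_2$ squares the weights. This changes the order of the price.

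**Theorem 4** *Let $\Gamma_2(k)$ be the supremum over all problems of the price of $\delta_2$ with binary logistic regressions. For every $k\ge3$,*

$$k/2<\Gamma_2(k)\le12\,k^{3/2}.$$

*For all sufficiently large $k$, $\Gamma_2(k)\ge k^{3/2}/64$.*

Appendix B contains the proof. To see the mechanism, suppose that class $i$ dominates at $x$ and class $j$ has small probability $\eta$. Let $l$ further classes have probability $\eta/\sqrt l$ each. After squaring, their comparisons with $i$ together weigh only as much as the single comparison of $j$ with $i$. An error in $r_{ij}$ therefore moves all of them by a constant fraction of that error, although their total probability is $\sqrt l$ times that of class $j$.

## 6. Combining the Fitted Models

A coupling rule cannot tell which $r_{ij}(x)$ are reliable. A decoder can, by using the Hessians of the binary fits.

**Algorithm 1**

1. *Fit $\hat b_{ij}$ by logistic regression for every $i<j$.*
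2. *Set $\hat H_{ij}=\frac1n\sum_{m:\,y_m\in\{i,j\}}r_{ij}(x_m)r_{ji}(x_m)\,x_mx_m^T$.*
3. *Return the multinomial model whose coefficients, with $\theta_k=0$, minimize*
$$\sum_{i<j}(\theta_i-\theta_j-\hat b_{ij})^T\hat H_{ij}(\theta_i-\theta_j-\hat b_{ij}).$$

**Theorem 5** *On every problem, Algorithm 1 is a regular decoder with $\Gamma\le k/8+1$.*

**Theorem 6** *Fix any $C$-efficient learners and any $\epsilon>0$. There is a problem with equally frequent classes on which every regular decoder has*

$$\Gamma\ge\frac{(k+2)^2}{8k}-\epsilon=\frac k8+\frac12+\frac1{2k}-\epsilon .$$

These are proved in Appendices C and D. In the example for Theorem 6, about a fraction $1/k$ of the data lies in regions where all classes are equally likely. The rest lies in regions where essentially two classes compete. Each pair draws half of its information from each kind of region, and its learner cannot tell the two kinds apart. The noise in that small fraction of the data thus enters all $K$ fits, and no decoder can average it away.

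## 7. Relations Between the Methods

Table 1 collects the results.

| Way of combining | Binary learners | Worst-case price |
|---|---|---|
| $\delta_2$ | logistic regression | $\Theta(k^{3/2})$, and above $k/2$ |
| $\delta_1$ | logistic regression | $k/2$ |
| best regular coupling rule | best $C$-efficient | $k/2$ |
| best regular decoder | best $C$-efficient | between $(k+2)^2/(8k)$ and $k/8+1$ |

Table 1: Worst-case prices for $k\ge3$ and any fixed $C\ge1$

Replacing $\delta_2$ by $\delta_1$ saves a factor of order $\sqrt k$, although our example makes this saving substantial only for large $k$. Passing to Algorithm 1 saves a further factor tending to four. The remaining factor is caused by training the pairs separately.

These are worst-case statements. The examples use many features and some very small conditional probabilities, so the sample size at which the asymptotics apply may be large. Uneven probabilities are necessary: if $p_i+p_j$ stays near $2/k$, Theorem 2 shows that $\delta_1$ loses almost nothing.

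Our assumptions do not cover random forests or support vector machines with Platt scaling. The results give a parametric counterpart of the observation of Wu et al. (2004) on forests, but do not prove it for forests.

## Appendix A. Proof of Theorem 3

All our examples have the following form. There are finitely many regions $\rho$, each with a positive probability vector $\mathbf p^\rho$. The input consists of the indicator vector of the region and a vector $z\in\{-1,1\}^D$ of independent uniform signs, independent of the region. The coefficient of class $i$ on the indicator of $\rho$ is $\log p_i^\rho$. All other true coefficients are zero.

Here the regions are the $K$ pairs of classes, each of mass $1/K$. In region $\{i,j\}$, classes $i$ and $j$ have probability $1/Z$ and every other class has probability $\eta/Z$, where $Z=2+(k-2)\eta$ and $0<\eta<1$. We add features $\xi_1,\dots,\xi_k$, where $\xi_i$ is an independent uniform sign if $i\in\rho$ and is zero otherwise. Thus $d=K+D+k$, and the classes are equally frequent.

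Fix $D$ and let $\eta\to0$. All estimates below are uniform over learners and rules.

Write $\psi_{ab}[c]$ for the coordinate of $\psi_{ab}$ that belongs to feature $c$. Within each region, products of distinct features have mean zero, so $H_{ab}$ is diagonal. Its entries for $z_t$, $\xi_a$, and $\xi_b$ are at least $1/(2ZK)\ge1/(2kK)$. By (5),

$$\|\psi_{ab}[z_t]\|,\ \|\psi_{ab}[\xi_a]\|\le M:=\sqrt{2kKCd}. \tag{8}$$

For the region $\{i,j\}$, let $f$ be the flow from $i$ to $j$ that Lemma 1 gives at $\mathbf p^{\{i,j\}}$. Put $|f|^2=\sum_{a<b}f_{ab}^2$ and $\Psi_{ij}=\sum_{a<b}f_{ab}\psi_{ab}$. In this region $\operatorname{Var}_{\mathbf p}(u)\ge Z^{-2}(u_i-u_j)^2$. Averaging over the signs of the test input and dropping nonnegative terms gives

$$R\ge\frac1{KZ^2}\sum_{i<j}\Bigl(\|\Psi_{ij}[\xi_i]\|^2+\sum_{t=1}^D\|\Psi_{ij}[z_t]\|^2\Bigr). \tag{9}$$

**The shared features.** Define $h=f_{ab}z_t(I_{\{y=a\}}-I_{\{y=b\}})$ in each region $\{a,b\}$. Then $\|h\|^2=2|f|^2/(KZ)$.

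The difference $h(x,a)-h(x,b)$ equals $2f_{ab}z_t$ in region $\{a,b\}$. Elsewhere it is within $3|f|$ of this value, and $w_{ab}\le\eta$. By (3), (4), (8), and the Cauchy–Schwarz inequality,

$$\bigl|E[\psi_{ab}[z_t]\,h]-2f_{ab}\bigr|\le3M\sqrt\eta\,|f|.$$

Hence $E[\Psi_{ij}[z_t]\,h]\ge(2-o(1))|f|^2$. Dividing by $\|h\|$ gives

$$\|\Psi_{ij}[z_t]\|^2\ge(4K-o(1))\,|f|^2. \tag{10}$$

**The additional features.** Now define $h=0$ if $y=i$, and

$$h=\xi_i\bigl(I_{\{y=j\}}-I_{\{j\in\rho\}}\bigr)\quad\text{if }y\ne i.$$

This function is bounded by one and vanishes whenever $y\in\rho$, so $\|h\|^2\le k\eta$. For $a,b\ne i$, (3) and (4) give exactly

$$E[\psi_{ab}[\xi_i]\,h]=I_{\{a=j\}}-I_{\{b=j\}}.$$

The contribution of these pairs to $E[\Psi_{ij}[\xi_i]\,h]$ is $\sum_{b\ne i,j}f_{jb}=f_{ij}-1$. The pairs containing $i$ are controlled by (8). Therefore

$$|f_{ij}-1|\le\sqrt{k\eta}\,\bigl(\|\Psi_{ij}[\xi_i]\|+M\sqrt k\,|f|\bigr). \tag{11}$$

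**Conclusion.** Suppose $R\le KD$. By (9) and (10), both $\|\Psi_{ij}[\xi_i]\|$ and $|f|$ are bounded as $\eta\to0$. Then (11) gives $f_{ij}=1+o(1)$, so $|f|^2\ge1-o(1)$ for every region. Substituting in (9) and (10) gives $R\ge(1-o(1))KD$.

In all cases, then, $\Gamma\ge(1-o(1))(k/2)(D/d)$. Choose $D$ large and then $\eta$ small. □

## Appendix B. Proof of Theorem 4

Regard the classes as the vertices of an electrical network with conductances $w_{ab}^2$. This view of least squares on comparison graphs is standard; see, for example, Hendrickx et al. (2019).

Let $v$ be the potential of a unit current from $j$ to $i$, with $v_i=0$, and let $f_{ab}=w_{ab}^2(v_a-v_b)$. Testing the normal equations of Lemma 1(ii) against $v$ gives

$$u_j-u_i=\sum_{a<b}f_{ab}e_{ab}. \tag{12}$$

We use the following facts (Doyle and Snell, 1984). All potentials lie in $[0,v_j]$, and $|f_{ab}|\le1$. The effective resistance $v_j$ cannot decrease when conductances are lowered. In a complete graph on $m$ vertices with unit conductances it equals $2/m$.

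### B.1 The Upper Bound

**Lemma 7** *For $\delta_2$ and every positive $\mathbf p$,*

$$\operatorname{Var}_{\mathbf p}(u)\le16\sqrt{2k}\,\sum_{a<b}w_{ab}e_{ab}^2 .$$

**Proof.** Order the classes so that $p_1\ge\dots\ge p_k$, and send a unit current from $j\ge2$ to $1$. For $a\ne1$ we have $w_{a1}^2v_a\le1$ and $w_{ab}\le p_a\le2w_{a1}$. So whenever $v_a>v_b$,

$$\frac{f_{ab}^2}{w_{ab}}=f_{ab}w_{ab}(v_a-v_b)\le2f_{ab}\frac{v_a-v_b}{\sqrt{v_a}}\le4f_{ab}\bigl(\sqrt{v_a}-\sqrt{v_b}\bigr).$$

As $f$ is a unit flow, summing gives $\sum_{a<b}f_{ab}^2/w_{ab}\le4\sqrt{v_j}$.

All conductances among the classes $1,\dots,j$ are at least $p_j^2/4$, so $v_j\le8/(jp_j^2)$. By (12) and the Cauchy–Schwarz inequality,

$$p_j(u_j-u_1)^2\le\frac{8\sqrt2}{\sqrt j}\sum_{a<b}w_{ab}e_{ab}^2 .$$

The lemma follows from $\operatorname{Var}_{\mathbf p}(u)\le\sum_jp_j(u_j-u_1)^2$ and $\sum_{j\le k}j^{-1/2}\le2\sqrt k$. □

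Taking expectations as in Theorem 2 gives $\Gamma\le8\sqrt2\,k^{3/2}<12k^{3/2}$.

### B.2 The Lower Bound

Let $J$ be a set of $l$ classes, where $1\le l\le k-2$, and fix $\alpha>0$. Call a pair *weak* if neither of its classes is in $J$, and *strong* otherwise.

Use one region of mass $1/K$ for each pair. The features are the region indicators and $z$, so $d=K+D$. Class probabilities are proportional to the following weights.

- In a strong region, its two classes have weight $1$ and all others have weight $\eta^2$.
- In a weak region $\{i,j\}$ with $i<j$, class $i$ has weight $1$ and class $j$ has weight $\eta$. Each class in $J$ has weight $\alpha\eta$, and all others have weight $\eta^2$.

Let $\eta\to0$. For logistic regression, $\|\psi_{ab}[z_t]\|^2=1/Ew_{ab}$. This is $(1+o(1))4K$ for a strong pair and $(1+o(1))K/\eta$ for a weak pair. As in Appendix A, $R$ is a sum of nonnegative terms, one for each region and feature. We bound the terms belonging to $z_t$.

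In a strong region $\{a,b\}$, a unit current from $a$ to $b$ puts $O(\eta^4)$ on every other edge. By (12), the term is at least

$$(1-o(1))\cdot\frac1K\cdot\frac14\cdot4K=1-o(1).$$

In a weak region $\{i,j\}$, let $f^a$ be the unit current from $a\in\{j\}\cup J$ to $i$. Its potentials are $O(\eta^{-2})$, so an edge touching a class of weight $\eta^2$ carries $O(\eta^2)$. Every weak pair other than $\{i,j\}$ is such an edge. With $e=\psi[z_t]$, (12) therefore gives

$$\bigl\|u_a-u_i-f^a_{ji}\,\psi_{ji}[z_t]\bigr\|=O(1).$$

The currents converge to those of the network on $\{i,j\}\cup J$ with the limiting conductances $\lim w_{ab}^2/\eta^2$. These equal $1$ between $i$ and $j$, $\alpha^2$ between $i$ and each member of $J$, and $\alpha^2/(1+\alpha)^2$ between $j$ and each member of $J$.

In this network, with $i$ grounded, $f^a_{ji}$ is the potential at $j$ when a unit current enters at $a$. The Laplacian is symmetric, so this is also the potential at $a$ when the current enters at $j$. In the latter case all members of $J$ have equal potential. With $\kappa=1+(1+\alpha)^2$, the series and parallel laws give

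$$f^j_{ji}\to\frac{\kappa}{\kappa+l\alpha^2},\qquad f^a_{ji}\to\frac1{\kappa+l\alpha^2}\quad(a\in J).$$

Since $\operatorname{Var}_{\mathbf p}(u)\ge p_i\sum_{a\in\{j\}\cup J}p_a(u_a-u_i)^2$, the term of a weak region is at least $c-o(1)$, where

$$c=\frac{\kappa^2+l\alpha}{(\kappa+l\alpha^2)^2}.$$

Sum over the regions and the $D$ features. Letting $\eta\to0$ and then $D\to\infty$ yields

$$\Gamma_2(k)\ge\frac k2+\binom{k-l}{2}\frac{c-1}{k-1}. \tag{13}$$

For small $\alpha$ we have $c>1$, so $\Gamma_2(k)>k/2$ for every $k\ge3$.

For large $k$, take $l=\lceil k/5\rceil$ and $\alpha=l^{-1/2}$. Then $c\sim\sqrt l/9$, and the right side of (13) is asymptotic to $8k^{3/2}/(225\sqrt5)$. The constant exceeds $1/64$. □

## Appendix C. Proof of Theorem 5

Normalize $\beta_k=0$. On the space of $\theta$ with $\theta_k=0$, let $B_{ab}\theta=\theta_a-\theta_b$. All sums below are over $a<b$. Put

$$H=\sum B_{ab}^TH_{ab}B_{ab},\qquad S=\sum B_{ab}^Tx\,s_{ab}.$$

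Since $\hat H_{ab}\to H_{ab}$ in probability, the output $\hat\beta$ of Algorithm 1 satisfies

$$\hat\beta-\beta=H^{-1}\sum B_{ab}^TH_{ab}(\hat b_{ab}-B_{ab}\beta)+o_P(n^{-1/2}).$$

The decoder is therefore regular, and $\hat\beta$ has influence function $H^{-1}S$. By (7),

$$R=\operatorname{tr}\bigl(FH^{-1}E[SS^T]H^{-1}\bigr),\qquad F=\sum B_{ab}^TE[p_ap_bxx^T]B_{ab}.$$

Let $\lambda_{ab}=1-p_a-p_b\in(0,1)$, and define

$$G_{ab}=E[\lambda_{ab}w_{ab}xx^T],\qquad G=\sum B_{ab}^TG_{ab}B_{ab},\qquad S_1=\sum\lambda_{ab}B_{ab}^Tx\,s_{ab}.$$

Then $G$ is positive definite and $H=F+G$.

The block of $S_0=S-S_1$ belonging to class $a$ is $x(I_{\{y=a\}}-p_a)$. So $S_0$ is the multinomial score, and $E[S_0S_0^T]=F$. Applying (3) to $h=\theta^TS_0$ gives $E[S_1S_0^T]=G$. With $U=E[S_1S_1^T]$, we obtain

$$E[SS^T]=H+G+U.$$

Choose coordinates in which $H=I$. Since $I-G\preceq G^{-1}/4$,

$$R=\operatorname{tr}(I-G^2)+\operatorname{tr}\bigl((I-G)U\bigr)\le(k-1)d+\tfrac14\operatorname{tr}(G^{-1}U). \tag{14}$$

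The last trace equals $E[S_1^TG^{-1}S_1]$ and does not depend on the coordinates. Maximizing each summand separately,

$$S_1^TG^{-1}S_1=\max_\theta\sum\Bigl(2\lambda_{ab}s_{ab}x^TB_{ab}\theta-(B_{ab}\theta)^TG_{ab}B_{ab}\theta\Bigr)\le\sum\lambda_{ab}^2s_{ab}^2\,x^TG_{ab}^{-1}x .$$

Because $\lambda_{ab}^2\le\lambda_{ab}$, each term on the right has expectation at most $d$. So (14) gives $R\le(k-1)d+Kd/4$, that is, $\Gamma\le1+k/8$. □

## Appendix D. Proof of Theorem 6

**The problem.** Let $N\to\infty$, and set

$$\eta=1/N,\qquad D=N^2,\qquad Z=2+(k-2)\eta,\qquad \omega=\frac1{k+KZ}.$$

Then $\omega\to1/k^2$. Implied constants depend only on $k$ and $C$.

There are $K+1$ types of region, with $N$ regions of each type.

- A region of type $0$ has mass $k\omega/N$ and uniform class probabilities.
- A region of type $\{a,b\}$ has mass $Z\omega/N$. Classes $a$ and $b$ have probability $1/Z$ there, and the others have probability $\eta/Z$.

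The features are the region indicators and $z$, so $d=D+(K+1)N$. The classes are equally frequent. We assign types to the indicator coordinates uniformly at random, $N$ of each type, and fix a good assignment below.

**Each learner weights two types equally.** Fix a pair $a<b$. For a union $A$ of regions, define the $D\times D$ matrix

$$M_A=E\bigl[w_{ab}\,g_{ab}[z]\,z^T\,I_{\{\rho\in A\}}\bigr],$$

where $g_{ab}[z]$ consists of the coordinates of $g_{ab}$ belonging to $z$. We identify each type with the union of its regions.

The matrix $H_{ab}$ is diagonal, and $Ew_{ab}\ge\omega$. Hence (5) gives $E[w_{ab}|g_{ab}[z]|^2]\le Cd/\omega$. For disjoint sets $A$, the functions $z_tI_{\{\rho\in A\}}$ are orthogonal under the weight $w_{ab}$. Bessel's inequality then gives

$$\sum_A\frac{|M_A|^2}{E[w_{ab}I_{\{\rho\in A\}}]}\le\frac{Cd}{\omega}. \tag{15}$$

On a type $\tau$ other than $0$ and $\{a,b\}$ we have $w_{ab}\le\eta$, so $|M_\tau|^2=O(N)$. By (4), the matrices of all types sum to $I$. Thus

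$$|M_0+M_{\{a,b\}}-I|^2=O(N).$$

Now condition on the positions of all types other than $0$ and $\{a,b\}$. Each of the remaining $2N$ regions has $P(\rho,y=a)=P(\rho,y=b)=\omega/N$, whichever of the two types it receives. So the distribution seen by the learner is fixed, and with it $g_{ab}$ and the matrices $M_\rho$ of these regions. By (15), $\sum_\rho|M_\rho|^2\le Cd/(2N)$.

The difference $M_0-M_{\{a,b\}}$ is a sum of these $2N$ matrices with uniformly random balanced signs. Distinct signs have correlation $-1/(2N-1)$. The expected squared norm of the difference is therefore at most $2\sum_\rho|M_\rho|^2=O(N)$.

Summing expectations over the pairs, we can fix one assignment such that, for every pair and every other type $\tau$,

$$|M_0-I/2|^2,\quad|M_{\{a,b\}}-I/2|^2,\quad|M_\tau|^2\quad\text{are all }O(N). \tag{16}$$

This choice does not depend on the decoder.

**Reduction to coefficients.** Let $\Theta$ be the space of $\theta=(\theta_1,\dots,\theta_k)$ with $\theta_i\in\mathbb R^D$ and $\sum_i\theta_i=0$. We regard $\theta$ as coefficients on $z$, with zero coefficients on the indicators. Its dimension is $(k-1)D$, and $|\nabla\theta|^2=\sum_{a<b}|\theta_a-\theta_b|^2=k|\theta|^2$. By symmetry among the classes,

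$$E\operatorname{Var}_{\mathbf p(x)}\bigl((\theta_i^Tz)_i\bigr)=\varphi|\theta|^2,\qquad\varphi=kE[p_1p_2]=\frac{\omega(k+2)}2+o(1).$$

Given a regular decoder, project the function $x\mapsto\Lambda_xe$ orthogonally onto these functions, in the norm whose square is $E\operatorname{Var}_{\mathbf p(x)}$. This defines a linear map $e\mapsto\Lambda e\in\Theta$. By (6) and (7),

$$\Lambda\nabla\theta=\theta\quad(\theta\in\Theta),\qquad R\ge\varphi\,E|\Lambda\psi|^2 . \tag{17}$$

**Test functions.** For $\theta\in\Theta$ and $c=(c_{ab})_{a<b}$ with $c_{ab}\in\mathbb R^D$, define

$$h(x,y)=\begin{cases}\theta_y^Tz&\text{on type }0,\\[2pt] \tfrac12c_{ab}^Tz\,\bigl(I_{\{y=a\}}-I_{\{y=b\}}\bigr)&\text{on type }\{a,b\}.\end{cases}$$

Then $\|h\|^2=\omega(|\theta|^2+|c|^2/2)$. On the space of these functions, let $Th=E[\psi h]$. Let $T_0h$ have zero indicator coordinates and $z$-coordinates

$$(T_0h)_{ab}=\tfrac12(\theta_a-\theta_b+c_{ab}).$$

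By (3), the $z$-coordinates of $(Th)_{ab}$ are

$$M_0(\theta_a-\theta_b)+M_{\{a,b\}}c_{ab}+\sum_\tau M_\tau v_\tau,$$

where the sum is over the other types and $v_\tau\in\{0,\pm c_\tau/2\}$.

By (16), the $z$-part of $T-T_0$ has squared Frobenius norm $O(N)$. At most $O(N^{3/2})$ of its singular values exceed $N^{-1/4}$. The indicator part of $T$ has rank $O(N)$. Hence

$$T=T_0+T_1+T_2,$$

where $T_1$ maps into the $z$-coordinates with operator norm at most $N^{-1/4}$, and $T_2$ has rank $o(D)$.

The map $T_0$ sends $(0,2c)$ to $c$. It is thus onto the $z$-coordinates, and its minimum-norm right inverse $T_0^+$ has norm $O(1)$. Moreover, $\bigl(\frac{2k}{k+2}\theta,\ \frac4{k+2}\nabla\theta\bigr)$ is a preimage of $\nabla\theta$, so

$$\|T_0^+\nabla\theta\|^2\le\frac{4k\omega}{k+2}|\theta|^2 .$$

For large $N$, define $h_\theta=T_0^+(I+T_1T_0^+)^{-1}\nabla\theta$. This is linear in $\theta$ and satisfies

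$$(T_0+T_1)h_\theta=\nabla\theta,\qquad\|h_\theta\|^2\le(1+o(1))\frac{4k\omega}{k+2}|\theta|^2 . \tag{18}$$

**Conclusion.** The subspace $\Theta'=\{\theta:T_2h_\theta=0\}$ has dimension $(k-1)D-o(D)$. For a unit vector $\theta\in\Theta'$, (17) and (18) give

$$1=\langle\theta,\Lambda Th_\theta\rangle=E\bigl[\langle\theta,\Lambda\psi\rangle\,h_\theta\bigr]\le\|\langle\theta,\Lambda\psi\rangle\|\,\|h_\theta\|.$$

Summing the resulting bound on $\|\langle\theta,\Lambda\psi\rangle\|^2$ over an orthonormal basis of $\Theta'$ yields

$$R\ge(1-o(1))\,(k-1)D\cdot\frac{\omega(k+2)}2\cdot\frac{k+2}{4k\omega}.$$

Since $D/d\to1$, we have $\Gamma\ge(k+2)^2/(8k)-o(1)$, uniformly over regular decoders. □

## References

C. B. Begg and R. Gray. Calculation of polychotomous logistic regression parameters using individualized regressions. *Biometrika*, 71:11–18, 1984.

A. Daniely, S. Sabato, and S. Shalev-Shwartz. Multiclass learning approaches: A theoretical comparison with implications. In *Advances in Neural Information Processing Systems 25*, 2012.

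P. G. Doyle and J. L. Snell. *Random Walks and Electric Networks*. Mathematical Association of America, 1984.

T. Hastie and R. Tibshirani. Classification by pairwise coupling. *The Annals of Statistics*, 26(2):451–471, 1998.

J. M. Hendrickx, A. Olshevsky, and V. Saligrama. Graph resistance and learning from pairwise comparisons. In *International Conference on Machine Learning*, 2019.

P. Liang and M. I. Jordan. An asymptotic analysis of generative, discriminative, and pseudolikelihood estimators. In *International Conference on Machine Learning*, 2008.

B. G. Lindsay. Composite likelihood methods. *Contemporary Mathematics*, 80:221–239, 1988.

Q. Liu and A. Ihler. Distributed parameter estimation via pseudo-likelihood. In *International Conference on Machine Learning*, 2012.

D. Price, S. Knerr, L. Personnaz, and G. Dreyfus. Pairwise neural network classifiers with probabilistic outputs. In *Advances in Neural Information Processing Systems 7*, pages 1109–1116, 1995.

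M. Rom and A. Cohen. Estimation in the polytomous logistic regression model. *Journal of Statistical Planning and Inference*, 43:341–353, 1995.

O. Šuch, P. Tarábek, K. Bachratá, and A. Tinajová. Pairwise coupling of convolutional neural networks for better explicability of classification systems. arXiv:1911.03645, 2019.

K. Takabatake and S. Akaho. Reconsidering dependency networks from an information geometry perspective. arXiv:2107.00871, 2021.

M. K. Titsias. One-vs-each approximation to softmax for scalable estimation of probabilities. In *Advances in Neural Information Processing Systems 29*, 2016.

A. A. Tsiatis. *Semiparametric Theory and Missing Data*. Springer, 2006.

T.-F. Wu, C.-J. Lin, and R. C. Weng. Probability estimates for multi-class classification by pairwise coupling. *Journal of Machine Learning Research*, 5:975–1005, 2004.
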